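# Two binary searches separate statistical queries from dimension complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to separate distribution-independent statistical-query learning exponentially from dimension complexity? We give a short proof of Mausberg's sharp incidence separation, on the same classes and with all of its conclusions. The learner consists of two binary searches and a test of a short list. On these classes, which have $2N^3$ points, it reaches error $\varepsilon$ with $O(\log N)$ queries of tolerance $\varepsilon/20$. A proper output costs $O(1/\varepsilon)$ further queries. Both versions are deterministic and polynomial-time in the explicit table and $1/\varepsilon$. For random incidence signs, one count shows that the ordinary, exact probabilistic, expected-error, and prior-average dimensions are all $\Theta(N)$ with high probability, at any fixed error below $1/2$ and any fixed discarded fraction below one. The only outside results used are Warren's sign-pattern bound and Hoeffding's inequality.

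**Keywords:** Statistical queries, dimension complexity, sign-rank, point–line incidences, binary search

## 1. Introduction

Why can statistical queries (SQ) learn a class under every input distribution when no small feature space represents it? Feldman, Kamath, and Srebro (2026) asked whether this can happen. Mausberg (2026, Theorem 1) showed that it does, with an exponential gap, for the randomly signed point–line incidences of Hatami et al. (2022). Most of the work in that proof goes into the learner. It starts from the homogeneous-rectangle theorem of Alon et al. (2005), a minimax argument, and a potential function. Determinism and polynomial time then come from the radial isotropy of Forster (2002) and a real-algebraic sample-point algorithm.

We prove the whole theorem without these tools. In their place we use one fact: the signs of an affine function at two points reveal either the sign of its slope or its sign everywhere between them. The parameters also improve. The tolerance rises from $\Omega(\varepsilon/\log(1/\varepsilon))$ to $\varepsilon/20$, and the improper query count no longer depends on $\varepsilon$.

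The closest earlier argument is Mausberg's order-median learner (Appendix G of that paper). It also cuts the negative mass in two, bisects the slope, and has tolerance linear in $\varepsilon$. However, it computes a new median at every trial slope and uses $O(\log^2N)$ queries, so it does not give the main theorem. Our new step, Lemma 4, bisects slope and height together at six queries per round. Patel (2026) obtains a superpolynomial separation for a class of DNFs from earlier learning and sign-rank theorems. Barzilai (2026) and Chen, Liang, and Wang (2026) give superpolynomial separations for gradient training. These three results concern ordinary dimension and do not yield the parameters proved here.

Several ingredients are inherited. From Mausberg we take the upper representation, the test of $O(1/\varepsilon)$ rows through a point, the count restricted to incidences, and the use of constant predictors to cap an error at $1/2$. All are proved below. Applying the cap before counting lets one lemma cover all four dimensions, with no union bound over sets of targets. Sign-pattern counting for sign-rank goes back to Alon, Frankl, and Rödl (1985), and Frick, Hosseini, and Vasileuski (2026) apply it to random signs on projective-plane incidences. Returning a line, a point, or a constant is familiar from sample-based learners for lines (Feldman and Xiao, 2015; Blondal et al., 2026).

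### 1.1. Proof overview

Every negative point of the target lies on one unknown line. List the domain from left to right and search for a cut with noticeable negative mass on both sides. If the search fails, it isolates one point outside which the negative mass is small. Testing a short list of predictors then suffices.

If the search succeeds, describe the target line by its slope and its height at the cut. Given a trial line, three queries on each side certify a negative point above it, on it, or below it. Different outcomes on the two sides compare the slopes. Equal outcomes compare the heights, or show that the lines coincide. Each round therefore finishes or halves one of two intervals.

For the lower bound, test each of $N^3$ full-length lines on its own $N$ points. This exposes $N^4$ independent signs. Each of the four representation notions would give a single feature map that predicts these signs with a constant advantage. When the dimension is a small multiple of $N$, Warren's theorem leaves too few prediction patterns for that.

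### 1.2. Main result

Section 2 defines the incidence flips $A$, their classes $\mathcal H_A$, the prior $\pi_N$, and the four dimensions.

**Theorem 1 (Mausberg's separation, with improved learning parameters)** *Let $N\ge2$ be an integer. The classes $\mathcal H_A$ on $2N^3$ points have the following properties.*

*(a) For every $A$, $\mathrm{VC}(\mathcal H_A)\le2$ and $\mathrm{dc}(\mathcal H_A)\le N+3$.*

*(b) For every $A$ and every $0<\varepsilon<1/4$, there are deterministic distribution-independent SQ learners with error at most $\varepsilon$, tolerance $\tau=\varepsilon/20$, and query counts*
$$m\le24\log_2N+20\quad\text{(improper)},\qquad m\le24\log_2N+20+10/\varepsilon\quad\text{(proper)}.$$
*Their running time is polynomial in the size of the table and $1/\varepsilon$.*

*(c) Fix $0\le\eta<1/2$ and $0\le\delta<1$, and put $\gamma=(1-\delta)(1-2\eta)/4$. There is $\kappa_\gamma>0$, depending only on $\gamma$, such that for a random flip, with probability at least $1-\exp(-\gamma^2N^4)$, all four of*
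$$\mathrm{dc}(\mathcal H_A),\qquad \mathrm{dc}^{\rm ex}_{1/2}(\mathcal H_A),\qquad \mathrm{dc}_\eta(\mathcal H_A),\qquad \mathrm{adc}_{\eta,\delta}(\pi_N)$$
*lie between $\kappa_\gamma N-1$ and $N+3$.*

Section 3 proves (b), Section 4 proves (a) and the counting lemma, and Section 5 deduces (c).

Setting $\eta=\delta=0$ in (c) gives absolute constants for the first two dimensions. Setting $\delta=0$ gives constants depending only on $\eta$ for the third. Both events hold together with probability $1-\exp(-\Omega_\eta(N^4))$. Thus Theorem 1 contains every assertion of Mausberg's Theorem 1. When $N$ is a power of two, points have $n=3\log_2N+1$ bits. At fixed errors, $O(n)$ queries of constant tolerance then learn a class of dimension $\Theta(2^{n/3})$.

## 2. Models and the incidence classes

Write $[k]=\{1,\dots,k\}$. For a distribution $D$ on a finite set $X$ and functions $g,h:X\to\{-1,+1\}$, the loss of $g$ on target $h$ is $L_{D,h}(g)=D\{g\ne h\}$.

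**Statistical queries.** A query is a function $q:X\times\{-1,+1\}\to[-1,1]$. The oracle may return any number within $\tau$ of $\mathbb E_{z\sim D}\,q(z,h(z))$, and may choose it adaptively (Kearns, 1998). A deterministic learner knows the class $\mathcal H$, but neither $D$ nor $h$. Its output must have loss at most $\varepsilon$ for every $D$, every $h\in\mathcal H$, and every sequence of valid answers. It is *proper* if the output always lies in $\mathcal H$.

**Dimension.** The ordinary dimension $\mathrm{dc}(\mathcal H)$ is the smallest $d$ for which there are $\phi:X\to\mathbb R^d$ and vectors $w_h$ with $h(z)\langle w_h,\phi(z)\rangle>0$ for all $h\in\mathcal H$ and $z\in X$. With $\operatorname{sign}(0)=+1$, let
$$\mathcal E_\phi(D,h)=\min_w L_{D,h}(\operatorname{sign}\langle w,\phi\rangle).$$
Each of the other dimensions is the smallest $d$ for which a single law on maps $\phi:X\to\mathbb R^d$ meets the requirement below.

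| Dimension | Requirement on the law |
|---|---|
| exact probabilistic, $\mathrm{dc}^{\rm ex}_{1/2}(\mathcal H)$ | $\Pr_\phi[\mathcal E_\phi(D,h)=0]\ge1/2$ for all $D,h$ |
| expected-error, $\mathrm{dc}_\eta(\mathcal H)$ | $\mathbb E_\phi\,\mathcal E_\phi(D,h)\le\eta$ for all $D,h$ |
| prior-average, $\mathrm{adc}_{\eta,\delta}(\pi)$ | $\Pr_{h\sim\pi}[\,\mathbb E_\phi\,\mathcal E_\phi(D,h)\le\eta\text{ for all }D\,]\ge1-\delta$ |

Here $\pi$ is a prior on $\mathcal H$, on which the law may depend. These are Mausberg's conventions for the notions of Chornomaz et al. (2025), Kamath et al. (2020), and Karchmer and Malach (2025). An ordinary representation is a law with error zero, and a law that serves all targets serves every prior. Hence
$$\mathrm{dc}^{\rm ex}_{1/2}(\mathcal H)\le\mathrm{dc}(\mathcal H),\qquad \mathrm{adc}_{\eta,\delta}(\pi)\le\mathrm{dc}_\eta(\mathcal H)\le\mathrm{dc}(\mathcal H).\tag{1}$$

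**The classes.** Let $X=\mathcal L=[N]\times[2N^2]$. The index $\ell=(a,b)\in\mathcal L$ names the line
$$J_\ell=\{(x,y)\in X:y=ax+b\}.$$
An *incidence flip* $A$ is a table of rows $h_\ell:X\to\{-1,+1\}$, one for each $\ell\in\mathcal L$, in which $h_\ell=+1$ outside $J_\ell$. Its rows form the class $\mathcal H_A$. In a *random flip*, the signs $h_\ell(z)$ with $z\in J_\ell$ are independent and uniform.

Two distinct lines meet at most once, so rows with distinct indices share at most one negative point. The line $(1,2N^2)$ misses $X$, so every $\mathcal H_A$ contains the all-positive function $h_+$. Each line in $\mathcal L_0=[N]\times[N^2]$ has exactly $N$ points in $X$. The prior $\pi_N$ is the law of $h_\ell$ for a uniform $\ell\in\mathcal L_0$.

## 3. A learner from two binary searches

Fix a flip, a marginal $D$, and a target $h^*=h_{(a^*,b^*)}$. For $S\subseteq X$, define its negative mass
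$$\mu(S)=D(S\cap\{h^*=-1\}).$$
One query estimates $\mu(S)$ within $\tau$; we call this *querying $S$*. If $\mu(S)>0$, then $S$ contains a point of the target line.

**Definition 2 (Heavy cut)** A *heavy cut* is a partition $X=S_1\sqcup S_2$ together with an integer $v\in[N]$ such that $x\le v$ on $S_1$, $x\ge v$ on $S_2$, and $\mu(S_1),\mu(S_2)>6\tau$.

**Lemma 3 (A cut or a point)** *At most $6\log_2N+4$ queries find either a heavy cut or a point $p$ with $\mu(X\setminus\{p\})\le16\tau$.*

**Proof** List $X$ lexicographically as $z_1,\dots,z_Q$, where $Q=2N^3$, so that first coordinates never decrease. Maintain indices $i\le j$ with
$$\mu\{z_1,\dots,z_{i-1}\}\le8\tau,\qquad\mu\{z_{j+1},\dots,z_Q\}\le8\tau,$$
starting from $i=1$ and $j=Q$. While $i<j$, put $t=\lfloor(i+j)/2\rfloor$ and query $S_1=\{z_1,\dots,z_t\}$ and $S_2=X\setminus S_1$.

If the answer for $S_1$ is at most $7\tau$, set $i=t+1$. Otherwise, if the answer for $S_2$ is at most $7\tau$, set $j=t$. Either update preserves the invariant. If both answers exceed $7\tau$, stop: the partition is a heavy cut, with $v$ the first coordinate of $z_t$.

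If no cut is found, then $i=j$ after at most $\lceil\log_2Q\rceil\le3\log_2N+2$ rounds. The invariant shows that $p=z_i$ is as required. ∎

**Lemma 4 (From a cut to the line)** *Given a heavy cut, at most $18\log_2N+16$ queries find $(a^*,b^*)$.*

**Proof** Let $c^*=a^*v+b^*$ be the height of the target line at the cut. Maintain integer intervals $I\ni a^*$ and $C\ni c^*$, initially $I=[N]$ and $C=[3N^2]$. In each round, let $a$ and $c$ be their midpoints, rounded down.

For $i=1,2$, divide $S_i$ into three parts according to whether the residual $y-a(x-v)-c$ is negative, zero, or positive. Query the three parts, and let $\sigma_i\in\{-1,0,+1\}$ label one with the largest answer. Some part has negative mass above $2\tau$, so the largest answer exceeds $\tau$. The chosen part therefore has $\mu>0$ and contains a point of the target line.

Let $x_i$ be the first coordinate of such a point; the learner does not need to know it. We have $x_1\le v\le x_2$. Also $x_1<x_2$, because the two points are distinct and the line is not vertical. On the target line the residual equals the affine function
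$$f(x)=(a^*-a)(x-v)+(c^*-c),$$
and $\sigma_i$ records whether $f(x_i)$ is negative, zero, or positive. There are three cases.

1. **$\sigma_1\ne\sigma_2$.** The slope $a^*-a$ of $f$ is nonzero and has the sign of $\sigma_2-\sigma_1$. Keep the part of $I$ strictly on that side of $a$.
2. **$\sigma_1=\sigma_2\ne0$.** Since $v\in[x_1,x_2]$, the value $f(v)=c^*-c$ is nonzero and has this same sign. Keep the part of $C$ strictly on that side of $c$.
3. **$\sigma_1=\sigma_2=0$.** Then $f$ has two zeros and vanishes identically. Return $(a^*,b^*)=(a,c-av)$.

The product $|I||C|$ starts at $3N^3$, never falls below one, and is at least halved in the first two cases. So the third case occurs within $\log_2(3N^3)+1$ rounds. Each round uses six queries, and $6\log_26<16$. ∎

**Proof of Theorem 1(b)** Put $\tau=\varepsilon/20$ and apply Lemma 3. If it finds a heavy cut, apply Lemma 4 and return the target row. This takes at most $24\log_2N+20$ queries in total.

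Otherwise we have a point $p$ with $\mu(X\setminus\{p\})\le16\tau$. Put $k=\lceil10/\varepsilon\rceil$ and form a list of candidates.

- The improper learner lists $h_+$ and the function $g_p$ that is negative only at $p$.
- The proper learner lists $h_+$ and the first $k$ rows that are negative at $p$, or all such rows if there are fewer.

Each list contains a function of loss at most $18\tau$. Indeed, if $h^*(p)=+1$, then $h_+$ has loss $\mu(X\setminus\{p\})\le16\tau$. If $h^*(p)=-1$, then $g_p$ has that loss, and the proper list contains either the target or $k$ rows negative at $p$. In the last case, the negative sets of these rows are disjoint outside $p$. One of them thus has $D$-mass at most $1/k\le2\tau$ outside $p$. That row is correct at $p$, and elsewhere it can err only where it or the target is negative. Its loss is at most $2\tau+16\tau$.

Query the loss of every candidate and return one with the smallest answer. Its loss is at most $18\tau+2\tau=\varepsilon$. This branch uses at most $6\log_2N+6$ queries in the improper case, and at most $6\log_2N+6+10/\varepsilon$ in the proper case.

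It remains to check the computation. The two searches, and the evaluation of their queries, use only arithmetic on $O(\log N)$-bit integers. The proper list comes from scanning one column of the table, and each loss query needs at most one table lookup. Answers are only compared with each other and with $7\tau$. Thus $O(\log(1/\varepsilon))$ bits per answer suffice when, as usual, rounding is counted within the tolerance. ∎

## 4. Representing the incidence signs

The upper bounds hold for every choice of signs. The following argument is Mausberg's.

**Proof of Theorem 1(a)** If three points were shattered, two different rows would be negative on the first two of them. This is impossible, so the VC dimension is at most two.

For $\ell=(a,b)$, let $q_\ell(x)=h_\ell(x,ax+b)$ when that point lies in $X$, and let $q_\ell(x)=+1$ otherwise. Consider the score
$$q_\ell(x)+2(y-ax-b)^2=\bigl[q_\ell(x)+2(ax+b)^2\bigr]-4b\,y-4a\,xy+2y^2.$$
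On $J_\ell$ it equals $h_\ell$. Off $J_\ell$ the square is a positive integer, so the score is at least one. The bracket depends only on $x$. Hence every row's score is a linear combination of the $N$ indicators of the values of $x$ and the three functions $y,xy,y^2$. ∎

### 4.1. One count for all four dimensions

We use two classical inequalities.

- **Warren (1968, Theorem 3).** Let $s\ge u\ge1$. For any $s$ real polynomials of degree at most two in $u$ variables, at most $(8es/u)^u$ vectors in $\{-1,+1\}^s$ occur as their signs at a point where none vanishes.
- **Hoeffding (1963).** For $\gamma>0$, $\Pr[\mathrm{Bin}(s,1/2)\le(1/2-\gamma)s]\le\exp(-2\gamma^2s)$.

For $\ell\in\mathcal L_0$, let $D_\ell$ be uniform on $J_\ell$. Define the *capped error* of a feature map by
$$R(\phi)=\frac1{N^3}\sum_{\ell\in\mathcal L_0}\min\Bigl\{\mathcal E_\phi(D_\ell,h_\ell),\ \tfrac12\Bigr\}.\tag{2}$$

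**Lemma 5 (No advantage in low dimension)** *For every $0<\gamma\le1/2$ there is $\kappa_\gamma>0$ such that the following holds for all $N\ge2$. With probability at least $1-\exp(-\gamma^2N^4)$ over a random flip, every map $\phi:X\to\mathbb R^d$ with $d+1\le\kappa_\gamma N$ has $R(\phi)>1/2-\gamma$.*

**Proof** Choose $0<\alpha\le1$ with $\alpha\ln(8e/\alpha)\le\gamma^2$. Put $\kappa_\gamma=\alpha/3$ and $s=N^4$. Padding with zero coordinates, we may take $d=\lfloor\kappa_\gamma N\rfloor-1$. If this is negative, there is nothing to prove.

Consider the $s$ polynomials
$$\langle w_\ell,\phi(z)\rangle+\beta_\ell\qquad(\ell\in\mathcal L_0,\ z\in J_\ell).$$
Their variables are the biases $\beta_\ell$ and the coordinates of all $w_\ell$ and all $\phi(z)$. They have degree at most two, and the number of variables is
$$u=N^3(d+1)+2N^3d\le\alpha s.$$
Let $P\subseteq\{-1,+1\}^s$ be their set of strict sign patterns, which does not depend on the flip. Since $(8es/u)^u$ increases in $u$ on $(0,s]$, Warren's bound gives
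$$|P|\le(8e/\alpha)^{\alpha s}\le\exp(\gamma^2s).$$
The $s$ labels $h_\ell(z)$ at these pairs are independent and uniform. By Hoeffding's inequality and a union bound, with probability at least $1-\exp(-\gamma^2s)$, every pattern in $P$ disagrees with more than $(1/2-\gamma)s$ of them.

Assume this event and take any $\phi$. If $\mathcal E_\phi(D_\ell,h_\ell)\le1/2$, let $w_\ell$ attain this error, and choose $\beta_\ell>0$ so small that negative scores stay negative. This keeps the predictions and makes all scores nonzero. For any other $\ell$, take $w_\ell=0$ and let $\beta_\ell\in\{-1,+1\}$ be a majority label of $h_\ell$ on $J_\ell$. The resulting pattern belongs to $P$ and disagrees with at most $R(\phi)s$ labels. Therefore $R(\phi)>1/2-\gamma$. ∎

## 5. Allowing random features and discarded targets

Because of the cap in (2), a failed feature map or a discarded target costs at most $1/2$. Any constant fraction of successes then leaves a constant advantage.

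**Proof of Theorem 1(c)** The upper bounds follow from part (a) and (1). For the lower bounds, assume the event of Lemma 5 with $\gamma=(1-\delta)(1-2\eta)/4$. If a law on $d$-dimensional maps has $\mathbb E_\phi R(\phi)\le1/2-\gamma$, then some map has $R(\phi)\le1/2-\gamma$, and so $d>\kappa_\gamma N-1$. By (1), only two kinds of law need checking.

Under a law witnessing $\mathrm{dc}^{\rm ex}_{1/2}(\mathcal H_A)$, each summand in (2) vanishes with probability at least $1/2$ and never exceeds $1/2$. Hence
$$\mathbb E_\phi R(\phi)\le\tfrac14\le\tfrac12-\gamma.$$

Under a law witnessing $\mathrm{adc}_{\eta,\delta}(\pi_N)$, the summand has expectation at most $\eta$ for at least a $1-\delta$ fraction of the indices $\ell\in\mathcal L_0$. This holds even if rows repeat, because $\pi_N$ is the law of $h_\ell$ for a uniform index. The other summands are at most $1/2$. Hence
$$\mathbb E_\phi R(\phi)\le(1-\delta)\eta+\tfrac\delta2=\tfrac12-2\gamma\le\tfrac12-\gamma.\qquad∎$$

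## 6. Discussion

The learner uses only the fact that the negative points lie on a real line, while the lower bound uses only the independence of the signs along the lines. In particular, the improper learner's queries do not depend on the flip. The table is needed only to evaluate a returned row. So the $O(\log^2N)$ queries of Mausberg's improper learner for tables given by an entry evaluator also drop to $O(\log N)$. The order of the reals matters here: lines over a prime field are hard for distribution-independent SQ learning (Feldman, 2017).

The shorter proof is specific to incidence classes. It does not recover Mausberg's learner for arbitrary classes with large monochromatic rectangles, and we have not revisited that paper's separate query lower bounds or cryptographic construction. The high-dimension tables still come from random signs.
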